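# Pseudoconcave and Quasiconcave Matrix Functions: First and Second Order Characterizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the differentiable real functions $f$ on an open interval for which $X\mapsto f(X)$ is pseudoconcave with respect to the cone of positive semidefinite $n\times n$ matrices, $n\ge2$. This happens exactly when $f$ is pseudoconcave and, for every noncritical point $a$, the function $1/(f(x)-f(a))-1/(f'(a)(x-a))$ is matrix convex of order $n-1$ on $\{f>f(a)\}$. Quasiconcavity is characterized by a bordered form of Kraus' condition. In every order $n\ge 2$ the scalar implication is reversed: quasiconcavity implies pseudoconcavity, and the converse fails even for rational functions. Required in all orders, both properties hold exactly when $f$ is operator concave or $f=c+1/g$ with $g$ positive and operator convex.

**Keywords** Generalized Concavity, Vector Optimization, Loewner Order, Matrix Convex Functions.

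**AMS - 2020 Math. Subj. Class.** 26B25, 47A63, 90C29

## 1 Introduction

Cambini and Martein [3] study the vector functions $F$ for which $F(y)-F(x)\in\operatorname{Int}(C)$ implies $J_F(x)(y-x)\in\operatorname{Int}(C)$, where $C$ is an ordering cone. Every critical point of such a function is globally weakly efficient. They show that these functions are locally quasiconcave but need not be quasiconcave, and they suggest looking for tests of the bordered Hessian type.

For the positive semidefinite cone, the basic nonlinear maps are the matrix functions $X\mapsto f(X)$. Those which are monotone or concave in a given order $n$ were described by Löwner [10] and Kraus [9], and the local form of Kraus' theorem was established by Hansen and Tomiyama [5] and Heinävaara [6,7]. We ask which matrix functions are pseudoconcave and which are quasiconcave. To our knowledge this question has not been considered.

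We answer it for differentiable $f$ in every order $n\ge2$ (Theorems 3 and 5). Let $\mathcal P_n$ and $\mathcal Q_n$ be the two classes. Let $\mathcal M_n$ consist of the differentiable functions which are concave of order $n$, or have the form $c+1/g$ with $g$ positive and convex of order $n$. We prove that
$$\mathcal P_{n+1}\subseteq\mathcal M_n\subseteq\mathcal Q_n\subseteq\mathcal P_n\qquad(n\ge2),$$
and that each inclusion is proper on suitable bounded intervals (Theorems 4 and 6). So pseudoconcavity does not give quasiconcavity in the same order, but it gives concavity up to a Möbius transformation one order below. Unlike matrix monotonicity and convexity, pseudoconcavity of a fixed order $n\ge2$ is not a local property of $f$.

The closest work we know is that of Balasubramanian and McCullough [1]. They consider symmetric free polynomials $p$, with $p(0)=0$, whose sets $\{X:p(X)\prec A\}$ are convex for all sizes and all $A\succ0$. They prove that $p$ is convex of degree at most two or $-p$ is a sum of squares. Here there is one variable, but the function is arbitrary and the size is fixed.

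Several of our tools are borrowed. The transformation in the abstract is, up to sign, the one by which Wigner and von Neumann [12] and Nayak [11] relate matrix *monotonicity* of successive orders. Rank one perturbations go back to [10], and the use of moment sequences to separate successive orders appears in [5]. Conditionally positive Loewner matrices are studied in [8].

## 2 Definitions and preliminary results

Throughout, $I$ is an open interval and $f:I\to\mathbb R$ is differentiable. We write $\mathbb H^n(I)$ for the open convex set of Hermitian $n\times n$ matrices with spectrum in $I$. The symbols $\succeq$ and $\succ$ refer to the positive semidefinite cone $C$ and to its interior, and $\circ$ is the entrywise product. Divided differences are written $[x,y]_g$, $[x,y,z]_g,\dots$, with the subscript omitted when $g=f$.

The map $X\mapsto f(X)$ is differentiable, and it is $C^1$ when $f$ is. At $X=\operatorname{diag}(x_1,\dots,x_n)$ its derivative is
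$$J_f(X)H=([x_i,x_j])_{i,j}\circ H .$$
See [4]; the Hermitian case follows from the real symmetric one by doubling the size.

**Definition 1.** The function $f$ is *$n$-pseudoconcave* if, for $X,Y\in\mathbb H^n(I)$,
$$f(Y)\succ f(X)\implies J_f(X)(Y-X)\succ0 .$$
It is *$n$-quasiconcave* if
$$f(Y)\succeq f(X)\implies f(X+t(Y-X))\succeq f(X)\quad\forall t\in(0,1).$$
It is *locally $n$-quasiconcave* if $f(Y)\succ f(X)$ implies $f(X+t(Y-X))\succeq f(X)$ for all small $t>0$.

In the terminology of [3], these are $(\operatorname{Int}(C),\operatorname{Int}(C))$-pseudoconcavity, $(C,C)$-quasiconcavity and local $(\operatorname{Int}(C),C)$-quasiconcavity of the matrix function. Note that $(C,\operatorname{Int}(C))$-pseudoconcavity is impossible for $n\geq2$, as two diagonal matrices differing in one entry show.

A function is *$n$-convex* if its matrix function of order $n$ is convex with respect to $\succeq$, and *operator convex* if this holds for all $n$. On $(0,\infty)$ the function $1/x$ is operator convex and reverses the order [2].

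Let $Z$ be the set of critical points of $f$. For $a\notin Z$ put
$$I_a=\{x\in I:f(x)>f(a)\},\qquad R_a(x)=\frac1{f(x)-f(a)}-\frac1{f'(a)(x-a)}\quad(x\in I_a).$$
Suppose that $f$ is nonconstant and pseudoconcave in the scalar sense. Then $Z$ is the possibly empty interval of its maximum points, with $f'>0$ on its left and $f'<0$ on its right. If $Z$ is empty, $f'$ has constant sign. Each $I_a$ is an open interval on which $f'(a)(x-a)>0$. Since $f$ has no minimum, the intervals $I_a$ cover $I$.

Given nodes $x_1,\dots,x_n$, write $f_i=f(x_i)$. For a point $s$ and a number $\beta\ne0$, define the real symmetric matrices
$$M_g(s)_{ij}=g(s)-g(x_i)-[x_i,x_j]_g(s-x_i),$$
$$T(s,\beta)_{ij}=[x_i,x_j](s-x_i)-f_j+\frac{f_if_j}{\beta}.$$
Thus $M_g(s)_{ij}=(s-x_i)(s-x_j)[x_i,s,x_j]_g$ whenever the last factor exists.

Let $X=\operatorname{diag}(x_i)$ and $A=f(X)$. Let $Y=\sum_k y_kq_kq_k^*$ and $B=\sum_k\beta_kq_kq_k^*$, where $(q_k)$ is an orthonormal basis and $\beta_k\neq0$. Comparing entries gives
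$$g(Y)-g(X)-J_g(X)(Y-X)=\sum_kM_g(y_k)\circ q_kq_k^*, \tag{1}$$
$$J_f(X)(Y-X)=A-AB^{-1}A+\sum_kT(y_k,\beta_k)\circ q_kq_k^*. \tag{2}$$

We use two known criteria for a function $g$ on an open interval.

**(K)** If $g$ is $C^1$, it is $m$-convex if and only if $M_g(s)\succeq0$ for all $s$ and all choices of $m$ nodes.

**(H)** If $g$ is $C^{2m}$, it is $m$-convex if and only if $\big(g^{(i+j)}(x)/(i+j)!\big)_{i,j=1}^m\succeq0$ for all $x$.

For $m=1$, (K) is the tangent inequality. For $m\ge2$, its necessity is Kraus' theorem in the form [7, Theorem 5.3], and its sufficiency follows from (1) and the Schur product theorem. For (H) see [6] or [7, Theorem 5.2].

The first preliminary result isolates one term of the sum in (2).

**Theorem 1.** *Let $X=\operatorname{diag}(x_i)\in\mathbb H^n(I)$ and $s\in I$. Assume that $f_1=0$, that $f'(x_k)\ne0$ for $k\ge2$, and that $f_1,\dots,f_n,\beta$ are pairwise distinct. For small $\epsilon>0$ put $p=(1,\epsilon,\dots,\epsilon)^T$, $P=\operatorname{diag}(p)$, and take the spectral decomposition*
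$$B=f(X)+\beta pp^T=\sum_k\beta_kq_kq_k^T,\qquad q_k\to e_k\ \text{ as }\epsilon\to0.$$
*Choose any $y_1\to s$ and, for $k\ge2$, points $y_k\to x_k$ with $f(y_k)=\beta_k$. Then $Y=\sum_k y_kq_kq_k^T$ satisfies*
$$P^{-1}\big(J_f(X)(Y-X)\big)P^{-1}\to E\,T(s,\beta)\,E,\qquad E=\operatorname{diag}\Big(\frac{\beta}{\beta-f_j}\Big).$$

*Proof.* At $\epsilon=0$ the spectrum $\beta,f_2,\dots,f_n$ is simple and does not contain $0$. Hence $q_k=e_k+O(\epsilon)$ and $B$ is invertible. The points $y_k$ exist because $f'(x_k)\ne0$.

From $Ae_1=0$ we get $Be_1=\beta p$, so that
$$AB^{-1}A=AB^{-1}(B-\beta pp^T)=A-Ae_1p^T=A .$$
By (2), the matrix to be studied is $\sum_kT(y_k,\beta_k)\circ u_ku_k^T$, where $u_k=P^{-1}q_k$. The eigenvalue equation reads
$$(\beta_k-f_j)u_{kj}=\beta\,p^Tq_k .$$
For $k=1$ it gives $u_{1j}\to\beta/(\beta-f_j)$, so the first term has the stated limit.

For $k\ge2$ we have $p^Tq_k=O(\epsilon)$ and $u_{kk}\sim1/\epsilon$. Therefore $u_{kj}=O(\epsilon)$ for $j\ne k$, and $\beta_k-f_k=O(\epsilon^2)$, whence $y_k-x_k=O(\epsilon^2)$. The matrix $T(y_k,\beta_k)$ is bounded, and its $k$-th row has entries
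$$[x_k,x_j](y_k-x_k)-\frac{f_j}{\beta_k}\big(f(y_k)-f(x_k)\big).$$
These are $O(\epsilon^2)$, and the entry with $j=k$ is $o(\epsilon^2)$ by differentiability at $x_k$. Hence $T(y_k,\beta_k)\circ u_ku_k^T\to0$. ∎

The second result links $T$ with $R_a$.

**Theorem 2.** *Let $f$ be pseudoconcave, $x_1=a\notin Z$, $f(a)=0$ and $s,x_2,\dots,x_n\in I_a$. Then $T(s,f(s))\succeq0$ if and only if the matrix $M_{R_a}(s)$ with nodes $x_2,\dots,x_n$ is positive semidefinite.*

*Proof.* For $i,j\ge2$ the entries of $T=T(s,f(s))$ are
$$T_{11}=f'(a)(s-a)>0,\qquad T_{1j}=f_j\frac{s-x_j}{x_j-a},\qquad T_{ij}=f_if_j\,M_{1/f}(s)_{ij}.$$
For $\ell(x)=1/(f'(a)(x-a))$ we have
$$M_\ell(s)_{ij}=\frac{(s-x_i)(s-x_j)}{f'(a)(s-a)(x_i-a)(x_j-a)}=\frac{T_{i1}T_{1j}}{f_if_j\,T_{11}}.$$
Since $R_a=1/f-\ell$, the Schur complement of $T_{11}$ is $\big(f_if_jM_{R_a}(s)_{ij}\big)_{i,j\ge2}$. ∎

## 3 First Order Characterizations

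We can now describe the $n$-pseudoconcave functions.

**Theorem 3.** *Let $f$ be differentiable on $I$ and let $n\ge2$. The following conditions are equivalent:*

*i) $f$ is $n$-pseudoconcave;*

*ii) $f$ is locally $n$-quasiconcave;*

*iii) $f(Y)\succ f(X)$ implies $J_f(X)(Y-X)\succeq0$, for $X,Y\in\mathbb H^n(I)$;*

*iv) $f$ is pseudoconcave and $R_a$ is $(n-1)$-convex on $I_a$ for every $a\notin Z$.*

*Proof.* All the conditions hold for constants, so let $f$ be nonconstant. The implications i) ⇒ ii) ⇒ iii) follow from differentiability, as in [3, Theorems 2 and 3].

iii) ⇒ iv) Choose $u,v$ with $f(v)>f(u)$. Adjoining diagonal entries $u$ to $X$ and $v$ to $Y$ shows that iii) holds in every order $k\le n$.

*Step 1: $f$ is pseudoconcave.* Let $f(s)>f(a)$ and choose $x$ with $f(a)<f(x)<f(s)$. For small $\epsilon>0$, the matrices
$$X=\begin{pmatrix}a&0\\0&x\end{pmatrix},\qquad Y=\begin{pmatrix}s&\epsilon\\ \epsilon&s\end{pmatrix}$$
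satisfy $f(Y)\succ f(X)$. The positive semidefinite matrix $J_f(X)(Y-X)$ has the off-diagonal entry $\epsilon[a,x]\ne0$. Its first diagonal entry $f'(a)(s-a)$ is therefore positive.

*Step 2: positivity at generic nodes.* Fix $x_1=a\notin Z$ and subtract a constant so that $f(a)=0$. Let $2\le k\le n$ and $s\in I_a$, and let $x_2,\dots,x_k\in I_a\setminus Z$ have distinct values under $f$. Apply Theorem 1 in order $k$, with $y_1=s$ and with $\beta\in(0,f(s))$ different from all the $f_j$.

For small $\epsilon$ we have $f(y_1)>\beta_1$. Each $y_j$, $j\ge2$, is a limit of points at which $f>\beta_j$. So $Y$ is a limit of matrices $Y'$ with $f(Y')\succ B\succeq f(X)$, and iii) gives $J_f(X)(Y-X)\succeq0$. By Theorem 1, $T(s,\beta)\succeq0$. Letting $\beta\to f(s)$ and using Theorem 2, we obtain
$$M_{R_a}(s)\succeq0\quad\text{for the nodes }x_2,\dots,x_k. \tag{3}$$

*Step 3: regularity.* For $k=2$, (3) says that
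$$R_a(s)\ge R_a(x)+R_a'(x)(s-x)\qquad\forall s\in I_a,\ \forall x\in I_a\setminus Z. \tag{4}$$
If $Z\ne\emptyset$, let $b$ be the point of $Z$ nearest to $a$. The mean value theorem provides points $x\to b$, strictly between $a$ and $b$, with $R_a'(x)\to R_a'(b)$. Hence (4) also holds at $x=b$.

On $Z$ the function $R_a$ equals a constant minus $1/(f'(a)(x-a))$, and so it is strictly concave there. This is compatible with (4) at $b$ only if $Z=\{b\}$. Thus in all cases (4) holds for every $x\in I_a$. So $R_a$ is convex and, being differentiable, it is $C^1$.

Since $Z$ has at most one point, $f$ takes each value at most twice. The nodes admitted in Step 2 for $k=n$ are therefore dense in $I_a^{\,n-1}$. By continuity (3) holds for all nodes, and (K) gives iv).

iv) ⇒ i) Each $R_a$ is convex and differentiable, so $f$ is $C^1$ on each $I_a$ and hence on $I$. Let $B=f(Y)\succ A=f(X)$. We may assume that $X=\operatorname{diag}(x_i)$ and $f_1=\min_i f_i=0$. Put $a=x_1$. Since $B\succ0$, we have $a\notin Z$, and all the eigenvalues $y_k$ of $Y$ lie in $I_a$.

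Every $x_i$ lies in the closure of $I_a$, because $f'\ne0$ at the zeros of $f$. By (K), Theorem 2 and continuity in the nodes, $T(y_k,f(y_k))\succeq0$ for all $k$. Identity (2) and the Schur product theorem give
$$J_f(X)(Y-X)\succeq A-AB^{-1}A=A^{1/2}\big(\mathrm{Id}-A^{1/2}B^{-1}A^{1/2}\big)A^{1/2}.$$
The middle factor is positive definite because $B\succ A\succeq0$. So the quadratic form of $J_f(X)(Y-X)$ is positive outside $\ker A$.

Finally let $0\ne v\in\ker A$. Write $v=\sum_zv_z$, where $Xv_z=zv_z$ and $z$ runs over the zeros of $f$. For distinct zeros we have $[z,z']=0$, and so
$$v^*\big(J_f(X)(Y-X)\big)v=\sum_z f'(z)\,v_z^*(Y-z\,\mathrm{Id})v_z .$$
This is positive, since scalar pseudoconcavity gives $f'(z)(y_k-z)>0$ for every $k$. ∎

Note that for $n=2$ the test is just the ordinary convexity of the functions $R_a$. The implication ii) ⇒ i) reverses [3, Theorem 3] for matrix functions; it fails for $n=1$, as $x^3$ shows. Step 3 also shows that a nonconstant $n$-pseudoconcave function, $n\ge2$, has at most one critical point. It is thus strictly pseudoconcave in the scalar sense.

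## 4 Pseudoconcavity and Quasiconcavity

Let $\mathcal P_n$ and $\mathcal Q_n$ be the classes of differentiable $n$-pseudoconcave and $n$-quasiconcave functions on $I$.

**Definition 2.** The class $\mathcal M_n$ consists of the differentiable functions on $I$ which are $n$-concave, or have the form $c+1/g$ with $c\in\mathbb R$ and $g$ positive and $n$-convex.

If $d=\inf f$ is finite and not attained, then
$$f\in\mathcal M_n\iff 1/(f-d)\text{ is $n$-convex}. \tag{5}$$
Only "⇒" needs a proof. The reciprocal of a positive $n$-concave function is $n$-convex, which settles the case where $f$ is $n$-concave. If $f=c+1/g$, then $e=d-c\ge0$, and the case $e=0$ is trivial. For $e>0$ we have $1/(f-d)=e^{-1}\big((1-eg)^{-1}-1\big)$, where $1-eg$ is positive and $n$-concave.

**Theorem 4.** *On every open interval, $\mathcal P_{n+1}\subseteq\mathcal M_n\subseteq\mathcal Q_n$ for $n\ge1$, and $\mathcal Q_n\subseteq\mathcal P_n$ for $n\ge2$.*

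*Proof.* Let $f\in\mathcal P_{n+1}$ be nonconstant. By Theorem 3, the function
$$\frac1{f(x)-f(a)}=R_a(x)+\frac1{f'(a)(x-a)}$$
is $n$-convex on $I_a$. Let $f(a)$ decrease to $d=\inf f$, so that $I_a$ increases to $I$. If $d$ is finite, the pointwise limit $1/(f-d)$ is $n$-convex. If $d=-\infty$, put $t=-f(a)$. The $n$-convex functions $t^2/(f+t)-t$ then tend to $-f$. In both cases $f\in\mathcal M_n$.

An $n$-concave function is $n$-quasiconcave. If $f=c+1/g$, then $f(Y)\succeq f(X)$ is equivalent to $g(Y)\preceq g(X)$, and this inequality defines a convex set of matrices $Y$. Hence $\mathcal M_n\subseteq\mathcal Q_n$. The last inclusion follows from ii) ⇒ i) of Theorem 3. ∎

The alternative in this proof depends on $\inf f$ and not on $n$, so we obtain the following.

**Corollary 1.** *For a differentiable function $f$ on $I$ the following conditions are equivalent:*

*i) $f$ is $n$-pseudoconcave for every $n$;*

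*ii) $f$ is $n$-quasiconcave for every $n$;*

*iii) $f$ is operator concave, or $f=c+1/g$ with $g$ positive and operator convex.*

On the whole line, order three already forces an explicit form.

**Corollary 2.** *Let $n\ge3$. A differentiable function on $\mathbb R$ is $n$-pseudoconcave if and only if it is a concave polynomial of degree at most two, or has the form $c+1/g$ with $g$ a positive quadratic polynomial.*

*Proof.* Convex quadratic polynomials are operator convex, so these functions are $n$-pseudoconcave by Corollary 1. For the converse, by Theorem 4 it is enough to recall why a 2-convex function $g$ on $\mathbb R$ is a polynomial of degree at most two.

Mollify $g$ and add $x^2$, obtaining a smooth 2-convex function $h$ with $h''>0$. By (H), $3h''h''''\ge4(h''')^2$, which means that $(h'')^{-1/3}$ is concave. A positive concave function on $\mathbb R$ is constant. So all the mollifications of $g$ are polynomials of degree at most two, and the same holds for $g$. ∎

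**Example 1.** On $(0,\infty)$ the power $x^r$ is operator convex for $r\in[-1,0]\cup[1,2]$ (see [2]). By (H), it is not 2-convex for any other $r$. Theorem 4 and (5) show that, for $n\ge3$, $x^p$ is $n$-pseudoconcave exactly when $p\in[-2,-1]\cup[0,1]$. Thus $X^{-2}$ is pseudoconcave in these orders, while $X^{-1/2}$ is not.

## 5 Second Order Characterizations

For a $C^2$ function $f$ and nodes $x_1,\dots,x_n$ put
$$K(s)=([x_i,s,x_j])_{i,j},\qquad b(s)=([x_i,s])_i .$$
By Kraus' theorem, $f$ is $n$-concave if and only if all the matrices $K(s)$ are negative semidefinite. For quasiconcavity the sign is required only on the subspace orthogonal to $b(s)$, just as in the scalar bordered Hessian condition.

**Theorem 5.** *Let $f$ be differentiable and nonconstant on $I$, and let $n\ge2$. Then $f$ is $n$-quasiconcave if and only if it is $C^2$, it is strictly pseudoconcave, and for all $s,x_1,\dots,x_n\in I$*
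$$w\in\mathbb R^n,\quad b(s)^Tw=0\implies w^TK(s)w\le0 . \tag{6}$$

*Proof.* For a strictly pseudoconcave $f$ and a fixed $s$, at most one point $x$ satisfies $[x,s]=0$. Hence $b(s)\ne0$ unless all the nodes coincide. We use this in both directions.

⇒) By Theorem 3 and the note after it, $f$ is $C^1$ and strictly pseudoconcave. Call $(s,x_1,\dots,x_n)$ *generic* if its points are noncritical and have distinct values under $f$. Generic tuples are dense, and for them $K(s)$ involves only first derivatives.

Take a generic tuple, normalize $f_1=0$, and put $\beta=f(s)$, which may have either sign. In Theorem 1 choose $y_1\to s$ with $f(y_1)=\beta_1$, so that $f(Y)=f(X)+\beta pp^T$. The matrices $f(X)$ and $f(Y)$ are comparable, and by quasiconcavity $f$ dominates the smaller one along the segment $[X,Y]$. For real $v\perp p$ we have $v^Tf(X)v=v^Tf(Y)v$. So $v^Tf(X+t(Y-X))v$ attains its minimum over $[0,1]$ at $t=0$, and
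$$v^T\big(J_f(X)(Y-X)\big)v\ge0 .$$
Take $v=P^{-1}u$ with $\sum_i u_i=0$ and let $\epsilon\to0$. Theorem 1 gives $z^TT(s,\beta)z\ge0$ whenever $\sum_i(\beta-f_i)z_i=0$. Moreover
$$T(s,\beta)_{ij}=\frac{(\beta-f_i)(\beta-f_j)}{\beta}-(s-x_i)(s-x_j)K(s)_{ij}.$$
With $w_i=(s-x_i)z_i$, this proves (6) for generic tuples.

We next prove that $f$ is $C^2$. Fix $x_0$ and choose noncritical points $s_-<x_0<s_+$ with $f(s_\pm)\ne f(x_0)$. For $s=s_\pm$, the function $h(x)=1/[x,s]$ is $C^1$ near $x_0$ and satisfies
$$[x,y]_h=-\frac{[x,s,y]}{[x,s]\,[y,s]}. \tag{7}$$
Apply (6) to vectors supported on two nodes. By (7) and continuity, $h'(x)+h'(y)\ge2[x,y]_h$ for $x,y$ near $x_0$. Hence $h'$ cannot lie strictly above one of its chords on the interior of an interval, and so $h'$ is convex near $x_0$. Now
$$h'(x)=\frac1{f(x)-f(s)}-\frac{x-s}{(f(x)-f(s))^2}\,f'(x).$$
It follows that $f'$ has one-sided derivatives near $x_0$. The jumps of $h''$ for $s=s_-$ and for $s=s_+$ are multiples of the jump of $f''$, with factors of opposite signs. Both jumps are nonnegative, so they vanish. The convex function $h'$ is then differentiable, hence $C^1$, and $f$ is $C^2$ near $x_0$.

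By continuity, (6) extends to all tuples with $b(s)\ne0$. If $b(s)=0$, all the nodes equal one point $x$, and all the entries of $K(s)$ equal $[x,s,x]$. When $s\ne x$, this number is $-f'(x)/(s-x)<0$. When $s=x$, the point $x$ is the maximum point and the number is $f''(x)/2\le0$. So (6) always holds.

⇐) Let $f(Y)\succeq f(X)$. Since $f$ has no local minimum, an arbitrarily small change in the eigenvalues of $X$ makes the inequality strict. The scalar matrices form a line in a space of dimension $n^2\geq4$, so a further small change makes the segment $[X,Y]$ avoid them. By continuity it is enough to treat such pairs.

Put $X_t=X+t(Y-X)$ and $G(t)=f(X_t)-f(X)$. The least eigenvalue $\lambda(t)$ of $G(t)$ is Lipschitz on $[0,1]$, and $\lambda(1)>0$. Fix $t\in(0,1)$ at which $\lambda$ is differentiable, and a unit eigenvector $v$ for $\lambda(t)$. The nonnegative function $v^*G(\cdot)v-\lambda(\cdot)$ vanishes at $t$, so $\lambda'(t)=v^*G'(t)v$.

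Work in a basis in which $X_t=\operatorname{diag}(z_i)$, and write $X=\sum_k s_kq_kq_k^*$. Identity (1), for the pair $X_t,X$ and the nodes $z_i$, gives
$$t\lambda'(t)-\lambda(t)=\sum_kw_k^*K(s_k)w_k,\qquad w_{kj}=(s_k-z_j)\,\overline{q_{kj}}\,v_j .$$
Furthermore
$$b(s_k)^Tw_k=q_k^*\big(f(X)-f(X_t)\big)v=-\lambda(t)\,q_k^*v .$$
No $X_t$ is scalar. By compactness, $|b(s_k)|$ is bounded below by a positive constant, while $K(s_k)$ and $w_k$ are bounded, uniformly in $t$. So $w_k$ lies at distance $O(|\lambda(t)|)$ from the complex hyperplane $b(s_k)^\perp$. On this hyperplane the form $K(s_k)$ is nonpositive by (6). Consequently there is a constant $\gamma$ such that
$$t\lambda'(t)\le\gamma|\lambda(t)|\quad\text{for almost every }t .$$

Suppose that $\lambda$ has a zero in $(0,1)$, and let $t_0$ be the last one. On $[t_0,1]$ we have $\lambda'\le(\gamma/t_0)\lambda$ almost everywhere. Gronwall's inequality gives $\lambda(1)\le0$, a contradiction. Hence $G(t)\succ0$ on $(0,1]$. ∎

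Note that the necessity proofs of Theorems 3 and 5 use only real matrices. The classes $\mathcal P_n$ and $\mathcal Q_n$ are therefore unchanged if Definition 1 is restricted to real symmetric matrices.

## 6 Further Results

It remains to show that the inclusions of Theorem 4 are proper. For each order, a single function leaves the classes one after the other as its interval grows.

**Theorem 6.** *For each $n\ge2$ there exist a rational function $f$, analytic near $0$ with $f'(0)=1$, and numbers $1<\theta_M<\theta_Q<\theta_P$ with the following property. Let $\theta>1$ differ from these three numbers. Then for all sufficiently small $\delta>0$, on the interval $I=(\delta,\theta\delta)$:*

*i) $f\in\mathcal P_n$ if and only if $\theta<\theta_P$;*

*ii) $f\in\mathcal Q_n$ if and only if $\theta<\theta_Q$;*

*iii) $f\in\mathcal M_n$ if and only if $\theta<\theta_M$;*

*iv) $f\notin\mathcal P_{n+1}$.*

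*Proof.* Put $m=n-1$. For a parameter $\mu$, define
$$\rho_1=\mu,\qquad \rho_k=\sum_{l=1}^{m-1}l^k\quad(2\le k\le2m),\qquad\rho_{2m+1}=\sum_{l=1}^{m-1}l^{2m+1}-1,$$
$$\rho(x)=\sum_{k=1}^{2m+1}\rho_kx^k,\qquad f(x)=\frac{x}{1+x\rho(x)}.$$
Then $f'(0)=1$ and $f''(0)=0$. The function
$$r_a(x)=f'(a)R_a(x)=-\frac{[a,a,x]}{[a,x]}$$
extends analytically to a neighbourhood of $(a,x)=(0,0)$. It satisfies
$$r_0=\rho,\qquad \partial_ar_a\big|_{a=0}=\frac1{f^2}-\frac1{x^2}=\frac{2\rho}x+\rho^2. \tag{8}$$
Set $c_k(a,x)=r_a^{(k)}(x)/k!$, and define the $m\times m$ matrices $H(a,x)=(c_{i+j})$ and $H^+(a,x)=(c_{i+j+1})$.

Define $\xi\in\mathbb R^m$ by $\sum_i\xi_iz^i=z(z-1)\cdots(z-m+1)$, so that $\xi_m=1$ and $\xi_1\ne0$. With $v_l=(l,l^2,\dots,l^m)^T$ we have
$$H(0,0)=\sum_{l=1}^{m-1}v_lv_l^T,\qquad H^+(0,0)=\sum_{l=1}^{m-1}l\,v_lv_l^T-e_me_m^T.$$
Hence $H(0,0)$ is positive semidefinite with kernel $\mathbb R\xi$, and
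$$H^+(0,0)\,\xi=-e_m. \tag{9}$$
Since $\partial_xc_k=(k+1)c_{k+1}$, symmetry and (9) give
$$\xi^T\partial_xH(0,0)\,\xi=\sum_i(2i+1)\,\xi_i\big(H^+(0,0)\xi\big)_i=-(2n-1).$$
By (8), the number $\kappa=\xi^T\partial_aH(0,0)\,\xi$ is a quadratic polynomial in $\mu$ with leading coefficient $\xi_1^2$. Fix $\mu$ so that $\kappa>2n-1$, and put
$$\theta_M=\frac{\kappa+2}{2n+1},\qquad\theta_Q=\frac{\kappa+1}{2n},\qquad\theta_P=\frac{\kappa}{2n-1}.$$
These numbers satisfy $1<\theta_M<\theta_Q<\theta_P$.

The eigenvalue $0$ of $H(0,0)$ is simple. Therefore a symmetric matrix $N=H(0,0)+O(\delta)$ has least eigenvalue $\xi^TN\xi/|\xi|^2+O(\delta^2)$. We apply this three times, with estimates that are uniform over the points of $I$.

i) By Theorem 3 and (H), $f\in\mathcal P_n$ if and only if $H(a,x)\succeq0$ for all $a<x$ in $I$. We have
$$\xi^TH(a,x)\xi=\kappa a-(2n-1)x+O(\delta^2).$$
The infimum of the linear part is $(\kappa-(2n-1)\theta)\delta$, which proves i).

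ii) Put $h(x)=f'(s)/[x,s]=1+(x-s)r_s(x)$. By (7), condition (6) says that $([x_i,x_j]_h)$ is positive semidefinite on the hyperplane $\sum_i u_i=0$. By continuity it is enough to check this at distinct nodes.

The coefficient vectors of the divided differences on $x_1,\dots,x_{i+1}$, for $1\le i\le m$, form a basis of that hyperplane. In this basis the quadratic form has the matrix
$$N_{ij}=[x_1,\dots,x_{i+1},x_1,\dots,x_{j+1}]_h .$$
With $\sigma_i=x_1+\dots+x_{i+1}$, Leibniz' rule and Taylor's formula give
$$N_{ij}=c_{i+j}(s,0)+(\sigma_i+\sigma_j-s)\rho_{i+j+1}+O(\delta^2).$$
By (9),
$$\xi^TN\xi=(\kappa+1)s-2(x_1+\dots+x_n)+O(\delta^2).$$
The infimum of the linear part is $(\kappa+1-2n\theta)\delta$, and Theorem 5 proves ii).

iii) Put $a=\delta$ and $t=x-a$. By (5), $f\in\mathcal M_n$ if and only if $1/(x-a)+r_a(x)$ is $n$-convex on $I$. By (H), this means that
$$\big((-1)^{i+j}t^{-i-j-1}+c_{i+j}(a,x)\big)_{i,j=1}^n\succeq0\qquad\forall x\in I.$$
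Pass to the basis $e_1+te_2,\dots,e_m+te_n,e_n$. The first summand has rank one and annihilates the first $m$ of these vectors. So the last diagonal entry is $t^{-2n-1}+O(1)>0$, and all the other entries are bounded. The Schur complement of the last entry is $N=H(a,x)+2tH^+(a,x)+O(\delta^2)$. Thus
$$\xi^TN\xi=(\kappa+2)\delta-(2n+1)x+O(\delta^2),$$
which proves iii).

iv) By (9), the matrix $(c_{i+j}(0,0))_{i,j=1}^n$ maps $(\xi,0)$ to $-e_n$. Its quadratic form thus vanishes at a vector outside its kernel, so the matrix has a negative eigenvalue. This persists near $(0,0)$. By (H), no $R_a$ with $a\in I$ is $n$-convex on $I_a$, and Theorem 3 gives iv). ∎

**Example 2.** For $n=2$ the construction gives $\kappa=\mu^2-2$. Taking $\mu=3$, we obtain
$$f(x)=\frac{x}{1+3x^2-x^4},\qquad\theta_M=\frac95,\quad\theta_Q=2,\quad\theta_P=\frac73.$$
For small $\delta$, the map $X\mapsto f(X)$ is pseudoconcave but not quasiconcave on the symmetric $2\times2$ matrices with spectrum in $(\delta,9\delta/4)$. The corresponding example in [3] is a piecewise polynomial curve with a whole segment of critical points. The present map is rational, and its derivative is invertible everywhere on its domain.

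Finally, $n$-monotonicity and $n$-convexity are local properties of $f$ (see [7, Corollary 1.5]). Applying Theorem 6 i) with one ratio above $\theta_P$ and one below it shows that pseudoconcavity behaves differently.

**Corollary 3.** *For every $n\ge2$ there is a rational function on a bounded open interval which is $n$-pseudoconcave in a neighbourhood of each point, but not on the whole interval.*

Hence no condition on the derivatives of $f$ at one point at a time, such as (H), can replace condition iv) of Theorem 3.
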